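# Pooling Switches Alone Invert Deep Random Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments show that a Convolutional Neural Net (CNN) can be inverted almost perfectly when its pooling switches are kept, and that object shapes survive even when its activations are replaced by noise. We prove that, for Gaussian filters, the switches alone determine the image. The network repeats 3×3 convolution, ReLU and 2×2 max pooling until an image of $n$ pixels is reduced to one position, and it has only $n^{o(1)}$ channels. For each nonnegative image of bounded dynamic range, with high probability, a decoder that sees no activation value recovers every pixel to any prescribed relative accuracy, up to one global scale. No sparsity is assumed, and decoding costs a constant multiple of one forward pass. In contrast, the switches of a bounded number of layers require $n^{\Omega(1)}$ channels, whatever the filters are.

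## 1 Introduction

CNNs built for classification retain a surprising amount of their input. Mahendran and Vedaldi [2015] and Dosovitskiy and Brox [2016] reconstructed images from hidden activations. Zeiler and Fergus [2014] decoded with the help of *switches*, which record the unit selected by each pooling operation. Zhang et al. [2016] found that switches make the inversion of VGGNet nearly exact.

Gilbert et al. [2017] explained invertibility through compressive sensing, for one random layer and inputs that are sparse combinations of its filters. They left two problems open: to treat many layers, and to account for the information in the switches, that is, in the support of the pooled activations. In their Figure 4(e), a decoder given the true switches and *random* activations still draws the objects.

We address both problems by showing that the switches of a deep random CNN encode the whole image. The obstacle is that a switch does not change when its receptive field is multiplied by a positive number. Every neighborhood therefore has an unknown gain, and errors accumulate if these gains are matched pixel by pixel. Three ideas overcome this:

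1. the switches of a pooling window determine the *ratios* between the norms of its non-corner inputs and the norm of its output, provided its central inputs are not negligible;
2. these ratios can be estimated without recovering the hidden activations, so the layers need not expand and each can be decoded separately;
3. although some ratios may be too small to measure, every pixel is joined to the top of the network by a short chain of measurable ones.

For fixed accuracy and dynamic range, $\exp(O(\sqrt{\log n\log\log n}))$ channels per layer suffice. If the width doubles after each pooling, the first layer needs only $\exp(O((\log\log n)^2))$ channels.

## 2 Preliminaries

We first review earlier work, and then define the network and the decoder. Norms are Euclidean or Frobenius unless marked, and $C,c$ denote positive absolute constants.

### 2.1 Invertibility with Gaussian Random Filters

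Bruna et al. [2014] gave stability conditions for pooling layers. Puthawala et al. [2022] characterized injective ReLU layers, and Xie [2026] studied the injectivity threshold for Gaussian weights. Hand and Voroninski [2018] inverted expansive random networks, and Ma et al. [2018] treated two convolutional layers. Cocola [2022] removed the need for expansion at every layer, and Matzberger and Prochno [2026] determined how recovery degrades with depth. All of these works read activation values, and need an output at least as large as the effective dimension of the signal class. Our output has $o(n)$ entries, while our signal class has dimension at least $n$.

The closest work on switches is by Nie et al. [2018]. They argued that deconvnet visualizations of a random CNN resemble the input because they average the active filters. They treat max pooling and depth by approximations without error bounds. Binary local descriptors were inverted experimentally by d'Angelo et al. [2012]. We know of no earlier reconstruction guarantee from the switches of a deep network.

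### 2.2 Convolutional Neural Nets

The image $x=x^0$ has $n=D^2$ pixels, where $D=2^L$ and $L\ge2$, and it has $K_0\le16$ color channels. Let $\mathcal I_a$ be the set of images with nonnegative entries and $a\le\|x_t\|\le1$ at every pixel $t$. A fixed affine change of intensity maps all images with entries in $[0,1]$ into $\mathcal I_{1/2}$.

A *node* of level $l$ is a pair $v=(l,b)$ with $b\in\{0,\dots,2^{L-l}-1\}^2$. It carries a vector $x^l_b\in\mathbb R^{K_l}$, whose norm $N(v)$ we call its *gain*. The nodes of level $0$ are the pixels, and the single node of level $L$ is the *top*.

For $l\ge1$, the *window* of $v$ is the $16\times K_{l-1}$ matrix $X$ with rows
$$X_p=x^{l-1}_{2b+p},\qquad p\in\{-1,0,1,2\}^2,$$
with zero padding outside the grid. Its *core* is $J=\{0,1\}^2$. Its *cross* $J^+$ consists of the twelve positions other than the corners. We use the same three words for the nodes at these positions, and call $v$ the parent of its core nodes.

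For $j\in J$, let $E_jX=(X_{j+e})_{e\in\{-1,0,1\}^2}$ be the 3×3 patch centered at $j$. Put $E_\varnothing X=0$. Convolution with a filter $w$, ReLU and max pooling together compute
$$h_X(w)=\max_{j\in J\cup\{\varnothing\}}\langle w,E_jX\rangle .$$
Layer $l$ has filters $w^l_1,\dots,w^l_{K_l}$, shared by all its nodes, and outputs $x^l_{b,i}=K_l^{-1/2}h_X(w^l_i)$.

The *switch* is the maximizing label, with ties broken by a fixed order that begins with $\varnothing$. It names the unit that survives pooling, or reports that none is positive. As in Gilbert et al. [2017], there are no biases. Except in Section 3.1, all filter entries are independent standard Gaussians.

### 2.3 One-Bit Compressive Sensing

In one-bit compressive sensing, a direction is estimated by averaging the measurement vectors, weighted by the observed bits [Plan and Vershynin, 2013]. We adapt this to a window $X\in\mathbb R^{16\times K'}$ with filters $w_1,\dots,w_K$ and switches $s_1,\dots,s_K$. Place each filter where its switch points, $V_i=E_{s_i}^\top w_i$. Let $G^{(1)}$ be the average of the first $\lfloor K/2\rfloor$ of these matrices and $G^{(2)}$ the average of the rest.

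When $K'$ is comparable to $K$, these averages can have errors of constant size. Their product $G^{(1)}G^{(2)\top}$ is nevertheless accurate. The principle that norms need fewer samples than directions appears in Kong and Valiant [2018].

If $K'\le16$, set $H=G^{(1)}$. Otherwise, let $H$ be the square root of the positive semidefinite matrix nearest to $G^{(1)}G^{(2)\top}$. With $d=\min(K',16)$ and $w$ standard Gaussian, define
$$\mathcal W(Y)=\mathbb E\,h_Y(w),\qquad \mathcal N(Y)=\big(\mathbb E\,h_Y(w)^2\big)^{1/2},$$
$$\mathcal X_d=\{Y\in\mathbb R^{16\times d}:\ \|Y\|=1,\ YY^\top\ge0\text{ entrywise}\}.$$
The *local estimate with accuracy $\gamma$* is $Z=Y/\mathcal N(Y)$, where $Y$ minimizes $\mathcal W(Y)-\langle H,Y\rangle$ over $\mathcal X_d$ to within $\gamma$. We write $r_p=\|Z_p\|$.

This is a Lipschitz minimization in bounded dimension. Quadrature and search over a net therefore compute $Z$ in $O(KK'+\gamma^{-B})$ arithmetic operations, for an absolute constant $B\ge8$. Numerical errors of order $\gamma$ affect only the constants below.

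**Algorithm 1: Reconstruction from switches**

*Input:* filters, switches, accuracies $\gamma_l$ and thresholds $\tau_l$.

1. At every node $v$ of level $l\ge1$, compute the local estimate with accuracy $\gamma_l$.
2. If $\max_{j\in J}r_j\ge\tau_l$, link $v$ to each node $u$ in its cross whose position $p$ has $r_p\ge\tau_l$.
3. Set $\hat N(\mathrm{top})=1$. Extend $\hat N$ along a breadth-first tree rooted at the top, using $\hat N(u)=r_p\hat N(v)$ in whichever direction a link is crossed.
4. For a pixel $t$ at position $j$ of its parent's window, return $\hat x_t=\hat N(t)Z_j/\|Z_j\|$, or zero if this is undefined.

## 3 Analysis

### 3.1 Shallow Networks

We begin by showing why depth matters. A few layers cannot detect a slow change of illumination, even if their filters are designed or learned.

**Proposition 1.** *Let the first $l$ layers have at most $K$ channels each, with filters drawn from any distribution, and let $D>16(50K)^l$. There are fixed images $x,y\in\mathcal I_{1/4}$, with $y_t=x_t$ at one pixel and $y_t=2x_t$ at another, whose switches in these layers all agree with probability at least $1-16(50K)^l/D$.*

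*Proof.* Fix the filters and a color. Consider images made of $S=D/2^{l+2}$ constant vertical stripes of width $2^{l+2}$. The receptive field of a node of level $j$ extends $2^j-1$ pixels beyond the square of its descendants. If it meets only one stripe, its switches do not depend on the intensities.

The remaining nodes lie in the two columns beside a stripe boundary, and in the first row, the last row or an interior row. So each layer has at most $6K$ types of switch that can vary. Each type is a function of the intensity ratio $\rho$ across the boundary, and it is the same function at all boundaries.

Normalize the left stripe to intensity $1$. On an open interval of $\rho$ where all lower switches are constant, the five competing values are affine in $\rho$. Each switch is then constant between at most four breakpoints. By induction, fewer than $(25K)^l$ breakpoints suffice for all $l$ layers.

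Draw $\mu$ uniformly from $[0,\log2]$ and put $\zeta=(\log2)/(S-1)$. On stripe $i=0,\dots,S-1$, let $x$ have intensity $\frac14e^{\mu(i\bmod2)}$, and let $y=e^{i\zeta}x$. The switches agree unless the logarithm of a breakpoint lies in $[\mu,\mu+\zeta]$ or $[-\mu,-\mu+\zeta]$. This has probability at most $2(25K)^l/(S-1)\le16(50K)^l/D$. Now average over the filters and fix a suitable $\mu$. ∎

Thus recovery up to scale from $l$ layers, with relative error $1/10$ at every pixel and success probability $3/4$, requires $K\ge(D/32)^{1/l}/50$.

### 3.2 Local Gains and Random Filters

Our first theorem shows that the switches of a window measure ratios of gains. It allows tied patches, and patches that never win the pooling. The proof is in Appendix A.

**Theorem 3.1.** *There are absolute constants $C_1\ge1$ and $\alpha\in(0,1]$ with the following property. Let $X\in\mathbb R^{16\times K'}$ be nonnegative and nonzero, $K\ge\max(K',2)$ and $0<\gamma\le1/10$. Put*
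$$N=\Big(\frac1K\sum_{i=1}^Kh_X(w_i)^2\Big)^{1/2},\qquad \rho_p=\frac{\|X_p\|}{N}.$$
*With probability at least $1-Ce^{-cK\gamma^2}$,*
$$\tfrac12\max_p\|X_p\|\le N\le8\max_p\|X_p\|,\tag{1}$$
*and the local estimate with accuracy $\gamma$ satisfies*
$$\Big(\max_{j\in J}\max(r_j,\rho_j)\Big)\,|r_p-\rho_p|\le C_1\gamma^\alpha\qquad(p\in J^+).\tag{2}$$
*If $K'\le16$, then (2) also holds with $\|Z_p-X_p/N\|$ in place of $|r_p-\rho_p|$.*

### 3.3 Chains of Measurable Ratios

It is tempting to multiply the estimated ratios from the top straight down to a pixel. But the error in (2) is additive, and (1) allows neighboring gains to differ by a factor exponential in the depth. A node with a much stronger neighbor then has a ratio too small to measure.

The next theorem, which is deterministic, finds detours around such nodes. The *height* $g$ will be a normalized logarithm of the gain. The proof is in Appendix B.

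**Theorem 3.2.** *Let $g$ be a function on the nodes with $0\le g\le A$ on pixels and*
$$0\le g(v)-\max_{u\text{ in the window of }v}g(u)\le2\tag{3}$$
*at all other nodes. Let $\kappa\ge A+28$, $\theta\in[0,1]$ and $R_l=2\kappa+2\theta l$. Join a node $v$ of level $l\ge1$ to a node $u$ of its cross whenever both $u$ and some core node of $v$ have height at least $g(v)-R_l$. Then every pixel is within graph distance $T=(C_2L)^\nu$ of the top, where $C_2\ge1$ is absolute and*
$$\nu=2+\frac{2L}{\kappa}\ \text{ if }\theta=0,\qquad \nu=2+\frac{\log L}{\log(1+\theta)}\ \text{ if }\theta>0.$$

### 3.4 Reconstruction Bounds

The two theorems combine to give our main result. Appendix C contains the proof and the choice of $\gamma_l$ and $\tau_l$.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $a,\epsilon\in(0,\frac12]$ and $K_1\le\dots\le K_L$. Assume either*

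*(i) $K_1\ge(a\epsilon)^{-C}\exp\big(C\sqrt{L\log L}\big)$, or*

*(ii) $K_l\ge2^l(a\epsilon)^{-C}\exp\big(C\log^2L\big)$ for $1\le l\le L$.*

*Then for each $x\in\mathcal I_a$, with probability at least $1-e^{-\sqrt{K_1}}$, Algorithm 1 returns $\hat x$ such that*
$$\big\|\,N(\mathrm{top})\,\hat x_t-x_t\big\|\le\epsilon\|x_t\|\qquad\text{for every pixel }t.$$
*It uses $O\big(\sum_l4^{L-l}K_lK_{l-1}\big)$ arithmetic operations, the order of one forward pass.*

Scaling the image changes no switch, so a global factor is unavoidable. The theorem identifies it as the norm of the network's output.

For fixed $a$ and $\epsilon$, the output may have $n^{o(1)}$ entries in case (i) and $n^{1/2+o(1)}$ entries in case (ii). By the Borsuk–Ulam theorem, such a network is not injective on any open set of images. Its invertibility comes from the switches.

## 4 Relation to Experimental Evidence

Gilbert et al. [2017] replaced the activations by noise of the same norm and still saw the objects. Theorem 3.3 shows that, in a random network, the switches and the norm of the output are enough to recover every pixel accurately.

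Several gaps remain between the theorem and that experiment. Our filters are random, we use one convolution per pooling, and our switches record when a pooled unit is zero. The guarantee holds for each image chosen independently of the filters, and we do not claim it for all images at once. The exponent $C$ comes from the Łojasiewicz inequality and is not computed, so the theorem gives no numerical prediction for a network of practical size.

## 5 Conclusion

The switches of a deep random CNN determine its input, even when the output is far too small to do so. The first layer supplies colors and local contrasts, and the higher layers tie distant gains together. Proposition 1 shows that subpolynomial width requires unbounded depth. We do not know whether polylogarithmic width suffices, or which trained networks obey a similar bound.

## References

- R. Bhatia. *Matrix Analysis*. Springer, 1997.
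- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. ICML, 2014.
- J. Cocola. Signal recovery with non-expansive generative network priors. NeurIPS, 2022.
- E. d'Angelo, L. Jacques, A. Alahi, P. Vandergheynst. From bits to images: inversion of local binary descriptors. arXiv:1211.1265, 2012.
- A. Dosovitskiy, T. Brox. Inverting visual representations with convolutional networks. CVPR, 2016.
- A. Gilbert, Y. Zhang, K. Lee, Y. Zhang, H. Lee. Towards understanding the invertibility of convolutional neural networks. IJCAI, 2017.
- P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- F. Ma, U. Ayaz, S. Karaman. Invertibility of convolutional generative networks from partial measurements. NeurIPS, 2018.
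- A. Mahendran, A. Vedaldi. Understanding deep image representations by inverting them. CVPR, 2015.
- S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- W. Nie, Y. Zhang, A. Patel. A theoretical explanation for perplexing behaviors of backpropagation-based visualizations. ICML, 2018.
- Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. *IEEE Trans. Inf. Theory*, 2013.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *JMLR*, 2022.
- G. Shephard. Decomposable convex polyhedra. *Mathematika*, 1963.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.
- M. Zeiler, R. Fergus. Visualizing and understanding convolutional networks. ECCV, 2014.
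- Y. Zhang, K. Lee, H. Lee. Augmenting supervised neural networks with unsupervised objectives for large-scale image classification. ICML, 2016.

# Appendix

## A Mathematical Analysis: Local Gains and Random Filters

We first show that two windows with compatible switches for every filter are proportional on the cross. We then make this quantitative and pass to finitely many filters. The edge argument in the first lemma comes from the theory of Minkowski summands [Shephard, 1963]. The overlap of the patches removes the flexibility that a general polygon would have. We write $X_J$ for the four core rows.

**Lemma A.1 (Rigidity).** *Let $X,Y\in\mathbb R^{16\times d}$, with $XX^\top\ge0$ entrywise and $X_J\ne0$. If $h_{X+Y}=h_X+h_Y$, then there is a scalar $\lambda$ with $h_Y=\lambda h_X$ and $Y_p=\lambda X_p$ for all $p\in J^+$.*

*Proof.* Put $Q=X+Y$ and $q_j=E_jQ$. Let $P$ be the convex hull of the five points $q_j$, including $q_\varnothing=0$. By hypothesis, any label that maximizes $\langle w,q_j\rangle$ also maximizes $\langle w,E_jX\rangle$.

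Each of the four patches of $X$ contains the core, so it is nonzero. Their inner products are nonnegative. Hence for $w_0=-\sum_jE_jX$ the only maximizing label is $\varnothing$, for $X$ and therefore for $Q$. So $0$ is a vertex of $P$, and $P\neq\{0\}$. Choose one label for each vertex of $P$, and call the resulting set $\mathcal V$.

*Edges.* If $jk$ is an edge of $P$, then $E_jX-E_kX$ is orthogonal to its normal cone. That cone spans $(q_j-q_k)^\perp$, so $E_jX-E_kX$ is a multiple of $q_j-q_k$.

In particular, $E_jX=\mu_jq_j$ for each neighbor $j$ of $\varnothing$. This implies $X_J=\mu_jQ_J$, so all the $\mu_j$ equal one number $\mu$. Pairing with $w_0$ shows that $\mu>0$. Set $U=X-\mu Q$. Then $U_J=0$, and along every edge $E_jU-E_kU$ is a multiple of $q_j-q_k$.

*Vertices.* Call a vertex $k$ good if $E_kU=0$, and bad otherwise. The origin and its neighbors are good. Two edges at a vertex are never parallel, so a bad vertex has at most one good neighbor.

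If $\dim P=1$, no vertex is bad. If $\dim P\ge3$, all degrees are at least three. Then at least four vertices are good, and a fifth would have three good neighbors, so again no vertex is bad.

If $\dim P=2$ and some vertex is bad, $P$ must be a pentagon $\varnothing,j,k,k',j'$ with $k$ and $k'$ bad. Then $E_kU$ is a nonzero multiple of $q_k-q_j$. Its central row is $U_k=0$, so $Q_k=Q_j$. Likewise $Q_{k'}=Q_{j'}$. Let $\ell$ be the linear functional that pairs the central row of a patch with $\sum_{i\in J}X_i$. It is constant on the edges $jk$ and $j'k'$, and
$$\ell(q_m)=\mu^{-1}\Big\langle X_m,\sum_{i\in J}X_i\Big\rangle\ge\mu^{-1}\|X_m\|^2\qquad(m\in J).$$
So $\ell$ is nonconstant on $P$ and is minimized at $0$. An edge of a polygon on which such a functional is constant is the whole set of its minimizers or the whole set of its maximizers. One of our two edges is therefore the set of minimizers. Neither contains $0$, a contradiction.

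Thus all vertices are good. Every $w$ has a maximizing label in $\mathcal V$, so $h_X=\mu h_Q$. With $\lambda=(1-\mu)/\mu$ we obtain $h_Y=\lambda h_X$ and $U=\mu(\lambda X-Y)$.

*The cross.* It remains to show that $U_p=0$ on $J^+\setminus J$. By the symmetries of the square, we may take $p=(2,0)$. If $(1,0)$ or $(1,1)$ is in $\mathcal V$, its patch contains $p$ and we are done.

Otherwise $P$ lies in the span of $q_{00}$ and $q_{01}$. We have $q_{10}\in P$, and $h_X=\mu h_Q$ gives $E_{10}X\in\mu P$. So for some scalars,
$$q_{10}=\beta_0q_{00}+\beta_1q_{01},\qquad E_{10}U=\delta_0q_{00}+\delta_1q_{01}.$$
Reading these identities row by row gives
$$\begin{aligned}U_{20}=\delta_0Q_{10}+\delta_1Q_{11}&=\delta_0(\beta_0Q_{00}+\beta_1Q_{01})+\delta_1(\beta_0Q_{01}+\beta_1Q_{02})\\&=\beta_0U_{10}+\beta_1U_{11}=0.\qquad∎\end{aligned}$$

Since $\mathbb E\langle w,E_jX\rangle_+^2=\frac12\|E_jX\|^2$ and every row lies in some patch,
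$$\tfrac12\max_p\|X_p\|^2\le\mathcal N(X)^2\le18\max_p\|X_p\|^2.\tag{4}$$
In particular, $c\le\mathcal N(X)\le C$ when $\|X\|=1$.

**Lemma A.2 (Stability).** *There is an absolute $\beta\in(0,1]$ such that, for $d\le16$, $X,Y\in\mathcal X_d$ and $p\in J^+$,*
$$\max(\|X_J\|,\|Y_J\|)\,\Big\|\frac{X_p}{\mathcal N(X)}-\frac{Y_p}{\mathcal N(Y)}\Big\|\le C\Delta^\beta,$$
*where $\Delta=\mathcal W(X)+\mathcal W(Y)-\mathcal W(X+Y)$.*

*Proof.* We use the Łojasiewicz inequality [Bochnak et al., 1998, Corollary 2.6.7]. It states that if $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|^m\le C'|\phi|$ for some positive integer $m$ and constant $C'$. On $\mathcal X_d\times\mathcal X_d$, take
$$\phi=\max_{\|w\|\le1}(h_X+h_Y-h_{X+Y})(w),$$
$$\psi=\max(\|X_J\|,\|Y_J\|)\max_{p\in J^+}\max_{\|w\|\le1}\|h_Y(w)X_p-h_X(w)Y_p\|.$$
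Both are continuous and semialgebraic. The function $h_X+h_Y-h_{X+Y}$ is nonnegative and positively homogeneous. So Lemma A.1, with $X$ and $Y$ exchanged if necessary, shows that $\phi=0$ implies $\psi=0$.

The same function is 4-Lipschitz. It is therefore at least $\phi/2$ on a ball of radius $\phi/8\le\frac12$ centered in the unit ball, and its Gaussian expectation satisfies $\Delta\ge c\phi^{9d+1}$. There are only sixteen values of $d$, so $\psi\le C\Delta^\beta$ with absolute constants.

Put $f=h_X/\mathcal N(X)$, $f'=h_Y/\mathcal N(Y)$, $y=X_p/\mathcal N(X)$ and $y'=Y_p/\mathcal N(Y)$. Then
$$(1+\mathbb Eff')(y-y')=\mathbb E\big[(f+f')(f'y-fy')\big].$$
Since $ff'\ge0$, Cauchy–Schwarz gives $\|y-y'\|\le2(\mathbb E\|f'y-fy'\|^2)^{1/2}$. By homogeneity and (4), the left side of the lemma is at most $C\psi$. ∎

**Proof of Theorem 3.1.** We may assume $\|X\|=1$. We use the Hoeffding and Bernstein inequalities [Vershynin, 2010, Propositions 5.10 and 5.16]. An average of $m$ independent variables of bounded sub-Gaussian norm deviates from its mean by more than $\delta$ with probability at most $Ce^{-cm\delta^2}$. For $\delta\le1$, the same holds for the average of their squares. Each event below fails with probability at most $Ce^{-cK\gamma^2}$, and there are boundedly many of them.

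*The gain.* Since $0\le h_X(w)\le\sum_j|\langle w,E_jX\rangle|$, we obtain $|N/\mathcal N(X)-1|\le\gamma$. With (4), this proves (1).

*The mean.* Let $G=\mathbb EV_1$. For every $Y$ we have $\langle V_1,Y\rangle=\langle w_1,E_{s_1}Y\rangle\le h_Y(w_1)$, with equality at $Y=X$. Hence
$$\langle G,Y\rangle\le\mathcal W(Y)\ \text{ for all }Y,\qquad\langle G,X\rangle=\mathcal W(X).\tag{5}$$
For a unit vector $e$, the variable $|\langle(V_1)_p,e\rangle|$ is bounded by the sum of the absolute values of at most four standard Gaussians. So $\|G_p\|\le C$, and
$$\mathbb P\big(|\langle G^{(i)}_p-G_p,e\rangle|>\delta\big)\le Ce^{-cK\delta^2}\qquad(i=1,2).\tag{6}$$

*Reduction to bounded dimension.* We claim that there are $X'\in\mathcal X_d$ and $G'\in\mathbb R^{16\times d}$ satisfying (5), with $X'X'^\top=XX^\top$ and $\|H-G'\|\le C\sqrt\gamma$. If $K'\le16$, take $X'=X$ and $G'=G$, and apply (6) to each entry.

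Suppose $K'>16$. The sphere has a $\frac12$-net of size at most $5^{K'}\le5^K$, so (6) with a large constant $\delta$ gives $\|G^{(1)}_p\|\le C$. The $(p,p')$ entry of $G^{(1)}G^{(2)\top}-GG^\top$ is
$$\langle G^{(1)}_p,G^{(2)}_{p'}-G_{p'}\rangle+\langle G^{(1)}_p-G_p,G_{p'}\rangle.$$
By (6), applied conditionally on $G^{(1)}$ for the first term, this is at most $C\gamma$ in absolute value. Projection onto the positive semidefinite cone is nonexpansive. Also, $\|M_1^{1/2}-M_2^{1/2}\|_{\rm op}\le\|M_1-M_2\|_{\rm op}^{1/2}$ on that cone [Bhatia, 1997, Theorem X.1.1]. Therefore $\|H-(GG^\top)^{1/2}\|\le C\sqrt\gamma$.

The components of the rows of $w_1$ orthogonal to the row space of $X$ are centered and independent of $s_1$. So the rows of $G$ lie in that row space. Choose $O\in\mathbb R^{K'\times16}$ with orthonormal columns whose span contains it. By the polar decomposition, we can choose $O$ so that $GO=(GG^\top)^{1/2}$. Put $X'=XO$ and $G'=GO$. The law of $h_Y(w)$ depends only on $YY^\top$, so
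$$\langle G',Y\rangle=\langle G,YO^\top\rangle\le\mathcal W(Y),$$
with equality at $Y=X'$. This proves the claim.

*Estimation.* Let $Y$ be the approximate minimizer that defines $Z$. Comparing it with $X'$ gives $\mathcal W(Y)-\langle G',Y\rangle\le C\sqrt\gamma$. By (5),
$$\mathcal W(X')+\mathcal W(Y)-\mathcal W(X'+Y)\le\mathcal W(X')+\mathcal W(Y)-\langle G',X'+Y\rangle\le C\sqrt\gamma.$$
Apply Lemma A.2 to $X'$ and $Y$. The matrices $X'$ and $X$ have the same row norms and the same value of $\mathcal N$. Replacing $\mathcal N(X)$ by $N$ adds an error of at most $C\gamma$. Finally, the first factor in (2) is at most $C\max(\|X_J\|,\|Y_J\|)$. This proves (2) with $\alpha=\beta/2$. When $K'\le16$ we have $X'=X$, which gives the vector form. ∎

## B Mathematical Analysis: Chains of Measurable Ratios

The proof is an induction over bands of heights. A path crosses low regions using the induction hypothesis. When it meets the current band, it climbs within that band and takes a shortcut at a coarser level.

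**Proof of Theorem 3.2.** Write $|\cdot|$ for the maximum norm on pixel positions and $\operatorname{dist}$ for graph distance. Let $v_l(t)=(l,\lfloor t/2^l\rfloor)$ be the ancestor of the pixel $t$, and let $v_l(t)$ be the top when $l>L$. Put $g_l(t)=g(v_l(t))$. By (3), this is nondecreasing in $l$ and lies in $[0,A+2l]$. Define
$$\eta_{-1}=-15,\qquad\eta_0=-1,\qquad\eta_{m+1}=(1+\theta)\eta_m+\kappa\quad(m\ge0).$$
Each term exceeds the previous one by at least $14$. We use four facts.

**(F1)** If $|t-t'|\le2^l$, then $g_{l+1}(t)\ge g_l(t')$. For $l<L$, this holds because $v_l(t')$ lies in the window of $v_{l+1}(t)$. For $l\ge L$ it is trivial.

**(F2)** For $0\le i\le l$ and any $t$, there is $t'$ with $|t-t'|\le2^{l+1}$ and $g_i(t')\ge g_l(t)-2(l-i)$. To see this, repeatedly pass to the highest node in the window. Going from level $j+1$ to level $j$ moves the pixel by at most $2^{j+1}$.

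**(F3)** If $v$ has level $l$ and $g(u),g(v)\in(\eta_m-14,\eta_{m+1}]$ with $m\ge0$, then $g(v)-g(u)\le R_l$. Indeed, $\eta_m<A+2l+14$, so
$$g(v)-g(u)<\theta\eta_m+\kappa+14\le\kappa+A+28+2\theta l\le R_l.$$

**(F4)** For pixels, $\operatorname{dist}(t,t')\le4|t-t'|$. Indeed, $R_1\ge A+2$, so two horizontally or vertically adjacent pixels are both joined to the parent of either.

Let $T_m=(C_2L)^m$. We prove by induction on $m\ge0$ that, whenever $l\ge0$ and $g_{l+5}(t)\le\eta_m$:

- **(a)** $\operatorname{dist}(t,t')\le T_m$ for all $t'$ with $|t-t'|\le2^{l+1}$;
- **(b)** if also $g_l(t)>\eta_{m-1}$, then $\operatorname{dist}(t,v_l(t))\le T_m$.

For $m=0$ the hypothesis never holds. Assume the statement for $m$, and call a pixel $z$ *$i$-hot* if $g_i(z)>\eta_m-14$.

A *walk of scale $i$* from $z$ to $z'$ is a sequence of pixels in the rectangle they span, with at most $\lceil2^{5-i}|z-z'|\rceil$ steps, each of length at most $\max(1,2^{i-5})$. Such a walk always exists. If one end of a step is not $i$-hot, its two ends are within graph distance $4T_m$. This follows from (a) with $l=i-5$ when $i\ge5$, and from (F4) otherwise.

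**Lemma B.1 (Descent).** *If $z$ is $i$-hot, there are $i^*\le i$ and an $i^*$-hot pixel $z^*$ with*
$$|z^*-z|\le2^{i+7},\qquad\operatorname{dist}(z,v_{i^*}(z^*))\le2^{14}(i+1)T_m.$$

*Proof.* We use induction on $i$. If $i=0$, take $z^*=z$. If $g_{i+5}(z)\le\eta_m$, take $z^*=z$ and $i^*=i$. Then (b) applies, because $\eta_m-14\ge\eta_{m-1}$.

Otherwise, (F2) from level $i+5$ to level $i-1$ gives an $(i-1)$-hot pixel within $2^{i+6}$ of $z$. Follow a walk of scale $i-1$ toward it, and stop at the first $(i-1)$-hot pixel. This takes at most $2^{12}$ steps, at a total cost of at most $2^{14}T_m$. Apply the case $i-1$ there. The total displacement is at most $2^{i+6}+2^{i+6}$. ∎

Now fix $t$ and $l$ with $g_{l+5}(t)\le\eta_{m+1}$. We may assume $l\le L$, since larger $l$ give the same statements as $l=L$. Call a node $v_i(z)$ a *hub* if $i\le l$, $|z-t|\le2^{l+2}$ and $z$ is $i$-hot.

**Lemma B.2 (Ascent).** *Any two hubs are within graph distance $2L+8$.*

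*Proof.* Let $v_i(z)$ be a hub, and let $z'$ be any of the three pixels $z$, $(z_1,t_2)$, $t$. By (F1),
$$\eta_m-14<g_i(z)\le g_{l+2}(z)\le g_{l+3}(z')\le g_{l+4}(z')\le g_{l+5}(t)\le\eta_{m+1}.$$
By (F3), the ancestors of $z$ form a path from $v_i(z)$ to $v_{l+3}(z)$. Among the three nodes $v_{l+3}(z')$, consecutive ones are equal or are horizontally or vertically adjacent. In the adjacent case, (F3) joins both to the parent of the first. So every hub is within $L+4$ of $v_{l+3}(t)$. ∎

To prove (a) for $m+1$, let $|t-t'|\le2^{l+1}$ and put $i=\max(l-7,0)$. A walk of scale $i$ from $t$ to $t'$ has at most $2^{13}$ steps. Every $i$-hot pixel on it is within graph distance $2^{14}(L+1)T_m$ of a hub. For $l\ge7$ this follows from Lemma B.1, whose displacement is at most $2^l$. For $l<7$ the pixel is itself a hub.

If the walk has $i$-hot pixels, replace the part between the first and the last of them by a detour through their hubs. Every remaining step has an end that is not $i$-hot. Hence
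$$\operatorname{dist}(t,t')\le2^{15}T_m+2^{15}(L+1)T_m+2L+8\le T_{m+1}$$
for a large enough $C_2$.

To prove (b) for $m+1$, suppose $g_l(t)>\eta_m$. Then $v_l(t)$ is a hub. Since $l-i\le7$, (F2) gives an $i$-hot pixel $t'$ with $|t-t'|\le2^{l+1}$. Follow the walk from $t$ toward $t'$ as far as its first $i$-hot pixel, pass to a hub, and then go to $v_l(t)$. The same bound applies, and the induction is complete.

Finally, let $m$ be the least index with $\eta_m\ge g(\mathrm{top})$. By (b) with $l=L$, every pixel is within $T_m$ of the top. We have $\eta_1\ge A+26$, so
$$g(\mathrm{top})\le A+2L\le\min(\eta_1+2L,\ L\eta_1).$$
After $\eta_1$, each step of the recursion adds at least $\kappa$ and multiplies by at least $1+\theta$. Therefore $m\le\nu$. ∎

## C Mathematical Analysis: Reconstruction Bounds

**Proof of Theorem 3.3.** *Parameters.* Put $A=\log_4(1/a)$. In case (i), take $\kappa=A+28+\sqrt{L\log L}$ and $\theta=0$. In case (ii), take $\kappa=A+28$ and $\theta=\alpha/(8B)$. With $R_l$ and $T$ as in Theorem 3.2, set
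$$\xi=\frac{\epsilon}{10T},\qquad\tau_l=4^{-R_l},\qquad\gamma_l=\Big(\frac{\xi\tau_l^2}{C_1}\Big)^{1/\alpha}.$$
Then $\gamma_l\le1/(20L)$, and
$$\gamma_l^{-B}=\big(10C_1T\,4^{4\kappa}/\epsilon\big)^{B/\alpha}\,2^{8\theta Bl/\alpha}.$$
In case (i), $\log T=O(\sqrt{L\log L})$ and the last factor is $1$. In case (ii), $\log T=O(\log^2L)$ and the last factor is $2^l$. So either hypothesis, with $C$ large, gives $K_l\ge\gamma_l^{-B}$. Each local estimate therefore costs $O(K_lK_{l-1})$. The graph search costs $O(n)$, which proves the operation count.

*Probability.* Conditionally on the lower layers, each window of layer $l$ is fixed and nonnegative, and the filters of layer $l$ are independent Gaussians. Apply Theorem 3.1 to every nonzero window. There are fewer than $4^L$ windows in all, and $K_l\gamma_l^2\ge K_1^{3/4}$ because $B\ge8$. Also, $K_1\ge(20L)^8$, and $K_1$ exceeds any given constant when $C$ is large. The total failure probability is therefore
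$$O\big(4^Le^{-cK_1^{3/4}}\big)\le e^{-\sqrt{K_1}}.$$
From now on, assume that no failure occurs.

*Identification.* By (1) and induction on the level, all gains are positive. For $v$ of level $l$, define
$$g(v)=\log_4\big(2^lN(v)/a\big).$$
Then $0\le g\le A$ on pixels, and (1) gives (3). If $u$ is at position $p$ of the window of $v$, then
$$\rho_p=N(u)/N(v)=2\cdot4^{g(u)-g(v)}.$$
Whenever some $j\in J$ has $\max(r_j,\rho_j)\ge\tau_l$, inequality (2) gives
$$|r_p-\rho_p|\le\xi\tau_l\qquad(p\in J^+).\tag{7}$$
An edge of the graph in Theorem 3.2 has $\rho_p\ge2\tau_l$, and $\rho_j\ge2\tau_l$ for some $j\in J$. By (7), Algorithm 1 makes it a link. So the breadth-first tree reaches every pixel within $T$ links.

*Estimation.* Every link made by the algorithm satisfies (7) and $r_p\ge\tau_l$. Hence $|\rho_p/r_p-1|\le\xi$. Crossing it in either direction multiplies $\hat N/N$ by a factor between $1-\xi$ and $(1-\xi)^{-1}$. Since $(1-\xi)^T\ge1-\epsilon/10$, every pixel satisfies
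$$\big|N(\mathrm{top})\hat N(t)-\|x_t\|\big|\le\frac\epsilon9\|x_t\|.$$

Let $j$ be the position of $t$ in the window of its parent $v$. Since $R_1\ge A+2$, we have $\rho_j\ge2\tau_1$. The vector form of (2) gives $\|Z_j-x_t/N(v)\|\le\xi\tau_1$, so
$$\Big\|\frac{Z_j}{\|Z_j\|}-\frac{x_t}{\|x_t\|}\Big\|\le\frac{2\xi\tau_1}{\rho_j}\le\xi.$$
Combining the last two displays,
$$\big\|N(\mathrm{top})\hat x_t-x_t\big\|\le\Big(\frac\epsilon9+\xi\Big)\|x_t\|\le\epsilon\|x_t\|.\qquad∎$$
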